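\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{myDef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\BDD}{\mathrm{BDD}}
\newcommand{\ABDD}{\mathrm{ABDD}}
\newcommand{\re}{\operatorname{Re}}

\title{The Size--Length Tradeoff of Unrestricted BDDs\\ for Linear Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to verify a neural network begins by converting each neuron, a linear threshold function, into a Binary Decision Diagram (BDD). Recent conversions drop the fixed variable order and let the diagram read a variable repeatedly. Their size is polynomial in the number $n$ of variables and in $1/\rho$, where $\rho$ is the margin. The known exponential lower bounds for neurons concern restricted diagrams. They do not tell us whether the margin matters once the diagram may read its input freely.

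We show that it does, and we determine by how much. Consider arbitrary BDDs that make at most $kn$ tests on each input, and let $\log(1/\rho)\le n/k^{ck}$ for an absolute constant $c$. Up to factors polynomial in $n$, the worst-case size for a neuron of margin $\rho$ is $(1/\rho)^{1/k^{\Theta(1)}}$. Hence polynomial size and linear length can be guaranteed together exactly when the margin is inverse polynomial. For aligned BDDs and constant $k$ we find the exact exponent, $1/\lfloor k\rfloor$. We also give an explicit single neuron whose BDDs of size $2^{n^{0.99}}$ need length $\Omega(n\log n/\log\log n)$. The same length is needed to recognize certain binary BCH codes in polynomial size. The main tool is a randomized decision tree that locates two sets of variables which the BDD reads at different times, without reading either set.
\end{abstract}

\noindent\textbf{Keywords:} Linear threshold function $\cdot$ Binary decision diagram $\cdot$ Margin $\cdot$ Time--space tradeoff.

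\section{Introduction}

A neural network with binary inputs and step activations computes a Boolean function, so tools for Boolean functions can be used to verify it. Shi et al.~\cite{Shi} do this one neuron at a time. They turn each linear threshold function (LTF) into a BDD and then connect the BDDs. The first step is expensive: the ordered BDD (OBDD) of Chan and Darwiche~\cite{CD} can have about $2^{n/2}$ nodes.

Tang, Hatano and Takimoto~\cite{THT} proposed to leave the class of OBDDs. Building on the boosting algorithm of Mansour and McAllester~\cite{MM}, they construct an aligned BDD (ABDD), which may test a variable many times. Its size is $O(n^2\rho^{-4}\ln(1/\rho))$ for an LTF of margin $\rho$. This raises a basic question. If a diagram may reread variables, and may choose the next variable according to the values it has seen, how does its best possible size depend on the margin?

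The answer involves a second resource, the \emph{length} of the diagram, which is the largest number of tests made on an input. With unlimited length, schoolbook addition gives polynomial size for every LTF. For length $kn$ and $\log(1/\rho)\le n/k^{ck}$, we prove that the worst-case size lies between
\[
 n^{-2}\,(1/\rho)^{1/(ck^{11})}\qquad\text{and}\qquad 10\,kn^3\,(1/\rho)^{1/k},
\]
where $c$ is an absolute constant (Theorem~\ref{thm:main}). The upper bound is elementary. The lower bound is our main contribution, and it assumes nothing about the diagram except its length. For ABDDs and constant $k$, we show that the exponent of the upper bound is exact (Theorem~\ref{thm:abdd}). Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\caption{Worst-case size of decision diagrams for LTFs. In the last three rows $k\ge2$ is an integer. The range of $\rho$ is given in the corresponding statements.}
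\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Source & DD type & Length & Size\\ \hline
\cite{CD} & OBDD & $n$ & $O(2^{n/2})$\\ \hline
\cite{TNY} & OBDD, best order & $n$ & $\ge 2^{\Omega(n^{1-\eta})}$ for each $\eta>0$\\ \hline
\cite{THT} & ABDD & $O(n/\rho^2)$ & $O(n^2\rho^{-4}\ln(1/\rho))$\\ \hline\hline
Proposition~\ref{prop:upper} & ABDD & $kn$ & $\le 10kn^3\rho^{-1/k}$\\ \hline
Theorem~\ref{thm:main} & any BDD & $kn$ & $\ge n^{-2}\rho^{-1/(ck^{11})}$\\ \hline
Theorem~\ref{thm:abdd} & ABDD & depth $kn$, $k$ fixed & $\rho^{-(1+o(1))/k}$\\ \hline
\end{tabular}
\end{table}

An unrestricted BDD is a deterministic Boolean branching program. Its length measures time, and the logarithm of its size measures space. Our result is therefore also a time--space tradeoff. It gives an explicit LTF that needs time $\Omega(n\log n/\log\log n)$ in space $n^{0.99}$ (Corollary~\ref{cor:explicit}). The best published bound that we know of, for any explicit Boolean function, is $\Omega(n\sqrt{\log n/\log\log n})$~\cite{BSSV}. The same proof applies to membership in binary linear codes whose nonzero dual words are nearly balanced, such as BCH codes (Corollary~\ref{cor:bch}).

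Section~2 gives the definitions and outlines the argument. Section~3 presents the general lower bound. Section~4 derives the tradeoff for LTFs, and Section~5 treats explicit functions. Section~6 concludes. All proofs are in the Appendix.

\paragraph{Related work}
Hosaka et al.~\cite{Hosaka} gave an LTF whose OBDDs have size $2^{\Omega(\sqrt n)}$ in every order, and Takenaga et al.~\cite{TNY} improved the exponent. Bollig~\cite{Bollig} treated a restricted generalization of OBDDs. De Colnet~\cite{dC} proved a bound of $2^{\Omega(\sqrt n)}$ for DNNFs, which include all read-once BDDs. As in his proof, we work with the inputs that meet the threshold with equality. Reading variables repeatedly in order to process the weights digit by digit is a known device; see~\cite{Abio}. We know of no earlier superpolynomial lower bound for an LTF on unrestricted BDDs of length $kn$ with $k\ge2$.

Tradeoffs for unrestricted Boolean branching programs were developed by Beame, Jayram and Saks~\cite{BJS}, Ajtai~\cite{Ajtai}, and Beame, Saks, Sun and Vee~\cite{BSSV}; see the survey~\cite{Viola}. From these papers we take the division of a computation into segments, the classification of variables by the segments that read them, and the notion of a stem. They concern functions such as quadratic forms, which are not constant on any large rectangle. An LTF is constant on very large rectangles, and Section~2.4 explains what has to change. The bound of~\cite{BSSV} also covers randomized programs, while ours does not. Our proof for ABDDs follows the classical method for oblivious and read-$k$ programs~\cite{AM,Oko}.

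For membership in codes, lower bounds were known for syntactic read-$k$ programs~\cite{Oko} and for programs over sufficiently large alphabets~\cite{Jukna}. A preprint of Santhi and Vardy~\cite{SV} states a quadratic tradeoff for a different problem, the partial verification of a given syndrome. Xiao and Huang~\cite{XH} recently treated semantic read-once nondeterministic Boolean programs, for a specially constructed function.

\section{Preliminaries}

We write $\log$ for the binary logarithm and identify a variable with its index in $[n]=\{1,\dots,n\}$. For inputs $x,x'$ and $P\subseteq[n]$, the input $(x_P,x'_{\bar P})$ agrees with $x$ on $P$ and with $x'$ elsewhere.

\subsection{Linear Threshold Functions}

We use inputs $x\in\{0,1\}^n$ and measure the margin on the corresponding vectors $2x-\mathbf 1\in\{-1,1\}^n$, so that it agrees with the margin of~\cite{THT}. An LTF is a function $f:\{0,1\}^n\to\{0,1\}$ such that $f(x)=1$ iff $w\cdot(2x-\mathbf 1)+w_0\ge0$, for some real $w\neq0$ and $w_0$. Its \emph{margin} is the supremum, over all such representations, of
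\[
 \min_x\,|w\cdot(2x-\mathbf 1)+w_0|\,/\,\|w\|_1 .
\]
We write $[a\cdot x\ge\theta]$ for the indicator of the inequality. The margin and the size of integer weights are related in the usual way.

\begin{prop}\label{prop:margin}
If $a\in\mathbb Z^n\setminus\{0\}$ and $\theta\in\mathbb Z$, then $[a\cdot x\ge\theta]$ has margin at least $1/\|a\|_1$. Conversely, every nonconstant LTF of margin at least $\rho$ has such a representation with $\|a\|_1<2n/\rho$.
\end{prop}

\subsection{BDDs, ABDDs and Their Cost}

A BDD is a rooted directed acyclic graph with a $0$-leaf and a $1$-leaf. Every other node tests a variable and has one outgoing edge for each of its two values. An input determines a path from the root to a leaf, and this leaf is the output. The \emph{size} is the number of nodes. The \emph{length} is the largest number of edges on the path of an input.

The \emph{depth} of a node is the number of edges on a longest path to it from the root, and the depth of the BDD is the largest depth of a node. An ABDD is a BDD in which inner nodes of equal depth test the same variable~\cite{THT}. These nodes form a \emph{layer}.

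\begin{myDef}[Worst-case size]
$\BDD_k(n,\rho)$ is the least $N$ such that every LTF on $n$ variables with margin at least $\rho$ has a BDD of length at most $kn$ and size at most $N$. The number $\ABDD_k(n,\rho)$ is defined in the same way for ABDDs of depth at most $kn$.
\end{myDef}

\subsection{Small Bias, Flat Sets and Tight Sets}

Fix a finite abelian group $\Gamma$ of order $M\ge2$ and a sequence $g=(g_1,\dots,g_n)\in\Gamma^n$. Put $\mu=\log M$. For $P\subseteq[n]$ let $s_P(x)=\sum_{i\in P}x_ig_i$.

\begin{myDef}[Bias]
The sequence $g$ is \emph{$\beta$-biased} if $|\frac1n\sum_i\chi(g_i)|\le\beta$ for every nontrivial character $\chi$ of $\Gamma$.
\end{myDef}

\begin{myDef}[Flat set]
A set $P\subseteq[n]$ is \emph{$L$-flat} if $\Pr_x[s_P(x)=y]\le L/M$ for all $y\in\Gamma$, where $x$ is uniform. It is \emph{robustly $L$-flat} if all its subsets of size at least $0.9|P|$ are $L$-flat.
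\end{myDef}

\begin{myDef}[Tight set]
A set $C\subseteq f^{-1}(1)$ is \emph{tight} for $f$ if for all $x,x'\in C$ and all $P\subseteq[n]$,
\[
 f(x_P,x'_{\bar P})=f(x'_P,x_{\bar P})=1\quad\Longrightarrow\quad s_P(x)=s_P(x').
\]
\end{myDef}

Taking $P=[n]$ shows that $s_{[n]}$ is constant on a tight set. Our main example is the following.

\begin{prop}\label{prop:tight}
Let $a\in\{0,\dots,M-1\}^n$, $\Gamma=\mathbb Z_M$ and $g_i=a_i\bmod M$. Let $\theta$ be a most frequent value of $a\cdot x$. Then $C=\{x:a\cdot x=\theta\}$ is tight for $[a\cdot x\ge\theta]$, and $|C|\ge2^n/(nM)$.
\end{prop}

\subsection{Overview of our method}

Cut every computation into a few segments, and call the list of nodes at the cuts its trace. Suppose first that there are fixed flat sets $P$ and $B$ which are read in disjoint sets of segments. Two inputs of $C$ that have the same trace and agree outside $P\cup B$ can then be spliced. By tightness they have equal sums on $P$ and equal sums on $B$. So the inputs of $C$ with a given trace form a fraction of at most about $M^{-2}$ of the cube. Since $C$ has density about $M^{-1}$, there must be many traces.

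In a general BDD the sets $P$ and $B$ depend on the input. Fixing them by the pigeonhole principle loses more than the factor $M$ that we hope to gain. It is also not enough to find a rectangle each of whose sides has density about $1/M$, because $C$ contains such rectangles. We must pay for the sparsity of $C$ only once.

We therefore find $P$ and $B$ with a randomized decision tree that reads neither of them. The difficulty is that $P$ has to avoid the variables read by the segments that also read $B$, and these variables depend on the unknown values on $B$. The tree runs those segments \emph{one at a time} on random values for $B$. We arrange that a single segment sees at most a tenth of $B$. It then cannot notice that the random values have the wrong sum, so imitating it costs no further power of $M$. A few imitations of each segment reveal almost all variables that these segments are likely to read, and we choose $P$ among the others.

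\section{Lower Bound for General BDDs}

\subsection{Problem Setting}

Throughout this section, $k\ge k_0$ is an integer, where $k_0$ is a sufficiently large absolute constant. We assume that
\begin{equation}\label{eq:assume}
 g\text{ is }k^{-31k}\text{-biased},\qquad \mu\le k^{-31k}n,\qquad
 f\text{ has a tight set }C\text{ with }|C|\ge\frac{2^n}{nM}.
\end{equation}
We are given a BDD for $f$ of size $N$ and length at most $kn$. Set
\begin{gather*}
 \eps=10^{-4},\qquad r=k^6,\qquad \ell=\lceil kn/r\rceil,\qquad \delta=r^{-5k}=k^{-30k},\\
 b=\lceil100\mu\rceil,\qquad L=36/\delta,\qquad J=\lceil\eps^{-1}\ln(2/(\eps\delta))\rceil=O(k\log k).
\end{gather*}
Since $\mu\ge1$, assumption~\eqref{eq:assume} gives $\ell\le2n/k^5$ and $b\le101\mu\le\delta n/4$.

The \emph{trace} of an input is the list of nodes that it reaches after $0,\ell,2\ell,\dots,r\ell$ steps, where a computation that has reached a leaf stays there. Let $(v_0,\dots,v_r)$ be a most frequent trace on $C$, and let $A\subseteq C$ consist of the inputs with this trace. Then $v_r$ is the $1$-leaf, and
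\begin{equation}\label{eq:A}
 |A|\ge\frac{2^n}{nMN^r}.
\end{equation}
For $j\in[r]$, \emph{segment $j$} is the procedure that starts at $v_{j-1}$ and follows the BDD for $\ell$ steps or until it reaches a leaf. It can be run on every input, whatever the trace of that input is. If every segment $j$ ends at $v_j$ on $x$, then $f(x)=1$.

Let $Y_j(x)$ be the set of variables that segment $j$ reads on $x$. For $i\in[n]$ and $F\subseteq[r]$, put
\[
 \sigma_i(x)=\{j:i\in Y_j(x)\},\qquad U(F,x)=\{i:\sigma_i(x)\subseteq F\}.
\]
We call $\sigma_i(x)$ the \emph{signature} of $i$. The set $U(F,x)$ consists of the variables left unread by the segments outside $F$.

A variable is \emph{typical} for $x$ if its signature has at most $4k$ elements and is the signature of at least $\delta n$ variables. Let $x\in A$. As $\sum_i|\sigma_i(x)|\le kn$, at most $n/4$ variables violate the first condition. At most $(r+1)^{4k}\delta n\le n/4$ others violate the second. So at least $n/2$ variables are typical for $x$.

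\subsection{Our Selection Algorithm}

Algorithm~\ref{alg} has query access to an input $x$. It is used only in the analysis, and its running time plays no role. All its random choices are independent.

\begin{algorithm}[h]
\caption{Select}\label{alg}
\textbf{Input:} query access to $x\in\{0,1\}^n$;\\
\textbf{Output:} disjoint sets $P,B\subseteq[n]$ and a set $E\subseteq[r]$;
\begin{algorithmic}[1]
\STATE Choose $F,E\subseteq[r]$ uniformly at random.
\STATE Run the segments outside $F\cup E$ on $x$. This determines $V=U(F\cup E,x)$.
\STATE Choose a uniformly random $b$-subset $B$ of $V$. Abort if $|V|<b$.
\STATE (\textbf{Imitate}) For each $j\in F$, do the following $J$ times. Draw a fresh uniform $y\in\{0,1\}^B$ and run segment $j$ on $(y,x_{\bar B})$, querying $x$ only where the run requires it. Let $R$ be the set of variables tested in these runs.
\STATE Choose a uniformly random $b$-subset $P$ of $W=V\setminus(B\cup R)$. Abort if $|W|<b$.
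\STATE Query all variables outside $P\cup B$, and output $(P,B,E)$.
\end{algorithmic}
\end{algorithm}

\begin{myDef}[Success]
The algorithm \emph{succeeds} if it does not abort, $x\in A$, both $P$ and $B$ are $L$-flat, and
\begin{equation}\label{eq:sep}
 Y_j(x)\cap B=\emptyset\ \text{ for all }j\in E,\qquad Y_j(x)\cap P=\emptyset\ \text{ for all }j\notin E.
\end{equation}
We write $p_{\rm suc}$ for the probability of success when $x$ is uniform in $\{0,1\}^n$.
\end{myDef}

\subsection{Analyses}

We bound $p_{\rm suc}$ from both sides. The upper bound holds because the algorithm never queries $P\cup B$.

\begin{lemma}\label{lem:upper}
$p_{\rm suc}\le(L/M)^2$.
\end{lemma}

The lower bound needs two preparations. The first supplies flat sets inside every large set of variables.

\begin{lemma}\label{lem:flat}
Let $0<\alpha\le1$, let $g$ be $(\alpha/8)$-biased, and let $b=\lceil100\mu\rceil\le\alpha n$. If $U\subseteq[n]$ and $|U|\ge\alpha n$, then a uniformly random $b$-subset of $U$ is robustly $(9/\alpha)$-flat with probability at least $1-1/M$.
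\end{lemma}

In this section we use it with $\alpha=\delta/4$, so that $9/\alpha=L$. The second preparation gives a small set $F$ for which $U(F,x)$ is large and stable. It shrinks little when one segment is removed from $F$, and it often grows little when a whole signature is added.

\begin{lemma}\label{lem:stable}
There is a number $h=O(k^3\log^3k)$, depending only on $k$, such that every $x\in A$ has a set $F\subseteq[r]$ with $|F|\le h$ for which $U=U(F,x)$ satisfies:
\begin{enumerate}
\item[(a)] $|U|\ge\delta n$;
\item[(b)] $|U\cap Y_j(x)|\le2\eps|U|$ for all $j\in[r]$;
\item[(c)] $|U(F\cup\sigma_i(x),x)|\le e^{\eps}|U|$ for at least $n/4$ variables $i$ that are typical for $x$.
\end{enumerate}
\end{lemma}

The next lemma is the central step. What matters is that the exponent of $M$ is larger than $-2$.

\begin{lemma}\label{lem:lower}
Let $\gamma=(2N)^{-r}/(4n)$ and $K=L/\gamma$. If $M\ge2(r+1)$, then
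\[
 p_{\rm suc}\ge\frac{\gamma}{8\cdot4^rK^{hJ}}\,M^{-3/2}.
\]
\end{lemma}

Comparing Lemmas~\ref{lem:upper} and~\ref{lem:lower} gives the general lower bound.

\begin{theorem}\label{thm:core}
Let $k\ge k_0$ be an integer and assume~\eqref{eq:assume}. If $f$ has a BDD of length at most $kn$ and size $N$, then $nN\ge M^{1/k^{11}}$.
\end{theorem}

\section{ABDD Construction and Its Optimality}

We now return to LTFs. The upper bound adds the weights in $k$ passes, one digit in each pass.

\begin{prop}\label{prop:upper}
For every integer $k\ge1$ and $0<\rho\le1$, we have $\ABDD_k(n,\rho)\le10kn^3\rho^{-1/k}$.
\end{prop}

For the lower bound we need weights of small bias. Almost all weight vectors will do, and suitable ones can also be computed. The explicit construction adapts that of Ajtai, Iwaniec, Koml\'os, Pintz and Szemer\'edi~\cite{AIKPS}.

\begin{lemma}\label{lem:weights}
Let $\mu\ge1$ be an integer, $M=2^\mu$ and $n\ge2$.
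\begin{enumerate}
\item[(i)] A uniformly random $g\in\mathbb Z_M^n$ is $4\sqrt{\mu/n}$-biased with probability at least $1-1/M$.
\item[(ii)] There is an absolute constant $c_1$ such that, if $0<\beta<1$ and $n\ge c_1\mu\beta^{-4}\log n$, then a $\beta$-biased $g\in\mathbb Z_M^n$ can be computed deterministically in time polynomial in $n$.
\end{enumerate}
\end{lemma}

Together with Theorem~\ref{thm:core}, this yields our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all integers $k,n\ge2$ and all $0<\rho\le1$ with $\log(1/\rho)\le n/k^{ck}$,
\[
 n^{-2}\rho^{-1/(ck^{11})}\ \le\ \BDD_k(n,\rho)\ \le\ \ABDD_k(n,\rho)\ \le\ 10kn^3\rho^{-1/k}.
\]
\end{theorem}

Since $\BDD_k(n,\rho)$ cannot decrease when $\rho$ decreases, the following is immediate.

\begin{corollary}
Let $\rho=\rho(n)\in(0,1]$. There is a constant $k$ with $\BDD_k(n,\rho)=n^{O(1)}$ if and only if $1/\rho=n^{O(1)}$. Moreover, for each constant $k$ there are LTFs whose BDDs of length $kn$ have size $2^{\Omega(n)}$.
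\end{corollary}

For ABDDs the exponent can be determined exactly. It drops only when the depth reaches a further multiple of $n$.

\begin{theorem}\label{thm:abdd}
Fix a real number $\kappa\ge1$. If $\log(1/\rho)=\omega(\log n)$ and $\log(1/\rho)=o(n)$, then
\[
 \ABDD_\kappa(n,\rho)=\rho^{-(1+o(1))/\lfloor\kappa\rfloor}.
\]
\end{theorem}

\section{Explicit Neurons and Codes}

Theorem~\ref{thm:core} allows $k$ to be of order $\log n/\log\log n$. With the weights of Lemma~\ref{lem:weights}(ii), this gives an explicit hard neuron.

\begin{corollary}\label{cor:explicit}
Fix $0<\eta<1$. Given $n$ and an integer $\mu$ with $\log^{13}n\le\mu\le n^{1-\eta}$, one can compute in polynomial time an LTF on at most $2n$ variables, with integer weights of $O(\mu)$ bits, that has the following property. Each of its BDDs of size at most $2^{\mu/\log^{11}n}$ has length $\Omega(n\log n/\log\log n)$.
\end{corollary}

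The choice $\mu=\lfloor n^{0.995}\rfloor$ covers size $2^{n^{0.99}}$. At the other end of the range, weights with polylogarithmically many bits already force this length on all BDDs of polynomial size.

Theorem~\ref{thm:core} does not require $\Gamma$ to be cyclic. Let $n=2^m-1$ and index the variables by the nonzero elements of $\mathbb F_{2^m}$. The binary BCH code of designed distance $2t+1$ is
\[
 C_t=\Big\{x\in\{0,1\}^n:\ \sum_{y\neq0}x_y\,y^j=0\ \text{ for }j=1,3,\dots,2t-1\Big\}.
\]

\begin{corollary}\label{cor:bch}
For every $0<\eta<1/2$ there is $c_\eta>0$ such that the following holds for all large $n$ and $1\le t\le n^{1/2-\eta}$. Every BDD of length at most $c_\eta n\log n/\log\log n$ that decides membership in $C_t$ has size at least $2^{t/\log^{10}n}/n$.
\end{corollary}

\section{Conclusion}

The margin governs the size of a BDD for a neuron even when the BDD reads its input adaptively and repeatedly. In the range of Theorem~\ref{thm:main}, allowing $kn$ tests divides the exponent of $1/\rho$ by a polynomial in $k$ and by no more. For ABDDs of linear depth we obtained the exact exponent.

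For general BDDs a gap remains between the exponents $\Omega(k^{-11})$ and $1/k$. We do not know whether adaptive reading improves on $1/k$ at all. The constants in our lower bound are large, so the result is asymptotic and says little about neurons with few inputs. Lengths beyond $n\log n/\log\log n$ also remain open for LTFs.

\section{Appendix}

We use Hoeffding's inequality~\cite{Hoeffding} in the following form. Take $b$ samples, with or without replacement, from a population whose values lie in an interval of length $D$. Then the sample mean exceeds the population mean by $\tau$ or more with probability at most $\exp(-2b\tau^2/D^2)$.

\subsection{Proof of Proposition~\ref{prop:margin}}
\begin{proof}
The number $2(a\cdot x-\theta)+1$ is an odd integer, and it is positive iff $a\cdot x\ge\theta$. It has the form $a\cdot(2x-\mathbf 1)+w_0$. This proves the first claim.

For the converse, choose a representation with $\|w\|_1=1$ that attains the margin. One exists by compactness, since $|w_0|\le1$ for a nonconstant function. If $f(x)=1$ and $f(x')=0$, then $w\cdot(x-x')\ge\rho$. In particular $\rho\le1$. Let $a_i$ be an integer nearest to $nw_i/\rho$. Then $a\cdot(x-x')\ge n-n/2>0$ for all such pairs, so an integer threshold separates them. Also $\|a\|_1\le n/\rho+n/2<2n/\rho$.
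\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}
\begin{proof}
The sum $a\cdot x$ takes at most $nM$ values, which gives the bound on $|C|$. For $x,x'\in C$, the weighted sums of the two spliced inputs add up to $2\theta$. If both are at least $\theta$, then both equal $\theta$. Hence $\sum_{i\in P}a_ix_i=\sum_{i\in P}a_ix'_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}
\begin{proof}
Fix all the randomness of the algorithm in advance. For example, implement lines 3 and 5 by taking the first $b$ elements in two random orders of $[n]$, and line 4 by restricting random $n$-bit strings to $B$. The algorithm becomes a deterministic decision tree, whose leaves partition $\{0,1\}^n$ into subcubes. At a leaf with output $(P,B,E)$, the variables of $x$ that have not been queried are exactly those in $P\cup B$.

Let $x,x'$ be successful inputs at this leaf. The input $u=(x_P,x'_{\bar P})$ agrees with $x$ outside $B$ and with $x'$ outside $P$. By~\eqref{eq:sep}, a segment in $E$ behaves on $u$ as on $x$, and a segment outside $E$ behaves on $u$ as on $x'$. Since $x,x'\in A$, every segment $j$ ends at $v_j$, so $f(u)=1$. By symmetry $f(x'_P,x_{\bar P})=1$. Tightness gives $s_P(x)=s_P(x')$. As $s_{[n]}$ is constant on $A$, we also have $s_B(x)=s_B(x')$.

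The sets $P$ and $B$ are disjoint and $L$-flat. So the successful inputs form at most a fraction $(L/M)^2$ of the subcube. Averaging over the leaves and the randomness proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}
\begin{proof}
Let $\mathcal X$ be the set of characters $\chi$ with $\frac1{|U|}\sum_{i\in U}\re\chi(g_i)\ge\frac12$, and let $\phi(i)=\sum_{\chi\in\mathcal X}\chi(g_i)$. The Cauchy--Schwarz inequality on $U$ and the bias assumption give
\[
 \frac\alpha4|\mathcal X|^2\le\frac1n\sum_{i=1}^n|\phi(i)|^2\le|\mathcal X|+\frac\alpha8|\mathcal X|^2 .
\]
Hence $|\mathcal X|\le8/\alpha$.

Let $B$ be the random subset. For $\chi\notin\mathcal X$, Hoeffding's inequality gives
\[
 \Pr\Big[\sum_{i\in B}\re\chi(g_i)\ge0.7b\Big]\le e^{-b/50}\le M^{-2}.
\]
With probability at least $1-1/M$, none of these events occurs. Assume this, and let $B'\subseteq B$ with $|B'|\ge0.9b$. For $\chi\notin\mathcal X$ we have
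\[
 \sum_{i\in B'}(1-\re\chi(g_i))\ge0.3b-2\cdot0.1b=0.1b .
\]
A complex number $\zeta$ of modulus $1$ satisfies $|1+\zeta|/2\le\exp(-(1-\re\zeta)/4)$. By Fourier inversion, for every $y\in\Gamma$,
\[
 \Pr_x[s_{B'}(x)=y]\le\frac1M\sum_\chi\prod_{i\in B'}\frac{|1+\chi(g_i)|}2
 \le\frac{8/\alpha+Me^{-b/40}}M\le\frac{9}{\alpha M}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
Fix $x\in A$ and omit it from the notation. Put
\[
 z=\lceil\eps^{-1}\ln(1/\delta)\rceil+2,\qquad t=\lceil5z\ln(r+1)\rceil,\qquad h=4k(z+1+zt).
\]
Then $z=O(k\log k)$ and $h=O(k^3\log^3k)$. As $k\ge k_0$, we have $4kz\ell\le n/20$.

\emph{A potential.} Choose $z+1$ typical variables with pairwise disjoint signatures. This can be done greedily: the segments in at most $z$ earlier signatures read at most $4kz\ell$ variables, while at least $n/2$ variables are typical. Let $H_0$ be the union of the chosen signatures.

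If $H_0\subseteq H\subseteq[r]$ and $Z\subseteq[r]$ has at most $z$ elements, then $H\setminus Z$ contains one of these signatures. Therefore $|U(H\setminus Z)|\ge\delta n$. For such $H$ and $Z$, define
\[
 \psi(H,Z)=\ln|U(H\setminus Z)|+\eps|Z|,\qquad \Psi(H)=\min_{|Z|\le z}\psi(H,Z).
\]
We have $\ln(\delta n)\le\Psi(H)\le\ln n$. Call $Z$ \emph{near-optimal} for $H$ if $|Z|\le z$ and $\psi(H,Z)\le\Psi(H)+\eps$.

\emph{Properties (a) and (b).} Let $Z$ be near-optimal and $F=H\setminus Z$. We have just seen that (a) holds. From $\ln(\delta n)+\eps|Z|\le\ln n+\eps$ we get $|Z|\le z-1$. So for $j\in F$,
\[
 \psi(H,Z\cup\{j\})\ge\Psi(H)\ge\psi(H,Z)-\eps .
\]
Since $U(F\setminus\{j\})=U(F)\setminus Y_j$, this says that $|U(F)\setminus Y_j|\ge e^{-2\eps}|U(F)|$. For $j\notin F$, the sets $U(F)$ and $Y_j$ are disjoint. Thus (b) holds.

\emph{Property (c).} Suppose that (c) fails for $H\setminus Z$ for every near-optimal $Z$. We show how to increase $\Psi$. Call a typical variable $i$ a \emph{witness} for $Z$ if
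\[
 \sigma_i\cap Z=\emptyset\quad\text{and}\quad|U((H\setminus Z)\cup\sigma_i)|>e^\eps|U(H\setminus Z)| .
\]
Every near-optimal $Z$ has at least $n/2-n/4-z\ell\ge n/5$ witnesses. There are at most $(r+1)^z$ sets $Z$, and $(r+1)^z(4/5)^t<1$. So $t$ independent random typical variables include, with positive probability, a witness for every near-optimal $Z$. Fix such variables and add their signatures to $H$, obtaining $H'$.

If $Z$ is near-optimal for $H$, its witness gives $\psi(H',Z)>\psi(H,Z)+\eps\ge\Psi(H)+\eps$. For every other $Z$ with $|Z|\le z$, we have $\psi(H',Z)\ge\psi(H,Z)>\Psi(H)+\eps$. Hence $\Psi(H')>\Psi(H)+\eps$.

Starting from $H_0$, this can happen at most $\eps^{-1}\ln(1/\delta)<z$ times, and each step adds at most $4kt$ segments. We therefore reach a set $H$ with $|H|\le h$ and a near-optimal $Z$ such that $F=H\setminus Z$ also satisfies (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}
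\begin{proof}
Since $hJ\ell=O(n\log^4k/k)$ and $k\ge k_0$, we have
\begin{equation}\label{eq:few}
 hJ\ell+b\le n/20 .
\end{equation}
We also need an elementary estimate. If $X\subseteq X'$, $|X|\ge(1-\tau)|X'|$, $\tau\le1/2$ and $b\le|X'|/2$, then
\begin{equation}\label{eq:binom}
 \binom{|X|}b\Big/\binom{|X'|}b=\prod_{u=0}^{b-1}\Big(1-\frac{|X'|-|X|}{|X'|-u}\Big)\ge(1-2\tau)^b .
\end{equation}

\emph{Step 1: fixing $F$.} By Lemma~\ref{lem:stable}, there are $F\subseteq[r]$ with $|F|\le h$ and $A'\subseteq A$ with $|A'|\ge2^{-r}|A|$ such that (a)--(c) hold for this $F$ and all $x\in A'$. By~\eqref{eq:A}, $2^{-n}|A'|\ge4\gamma/M$. From now on $F$ is fixed.

For a $b$-set $B$, let $A_B$ be the set of $x\in A'$ such that
\[
 B\subseteq U(F,x),\qquad B\text{ is robustly $L$-flat},\qquad |B\cap Y_j(x)|\le b/10\ \text{ for all }j\in[r].
\]
Let $x\in A'$, and let $B$ be a uniformly random $b$-subset of $U(F,x)$. By (a) and Lemma~\ref{lem:flat}, the second condition fails with probability at most $1/M$. By (b) and Hoeffding's inequality, the third fails for a given $j$ with probability at most $e^{-b/100}\le1/M$. So $x\in A_B$ with probability at least $1-(r+1)/M\ge1/2$.

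\emph{Step 2: rich stems.} A \emph{stem} is a subcube $Q$ whose set $B$ of free variables has size $b$ and satisfies $B\subseteq U(F,x)$ for some $x\in Q$. The segments outside $F$ then behave identically on all points of $Q$. In particular $U(F,x)$ is the same set $U_Q$ for all $x\in Q$. Define
\[
 A_Q=A_B\cap Q,\qquad d(Q)=2^{-b}|A_Q|,\qquad \omega(Q)=2^{b-n}\binom{|U_Q|}b^{-1}.
\]
Choose $x$ uniformly and then, if $|U(F,x)|\ge b$, a uniform $b$-subset $B$ of $U(F,x)$. The subcube through $x$ with free set $B$ equals $Q$ with probability $\omega(Q)$. Hence $\sum_Q\omega(Q)\le1$. By Step~1,
\[
 \sum_Q\omega(Q)d(Q)=\Pr[x\in A_B]\ge2\gamma/M .
\]
Call $Q$ \emph{rich} if $d(Q)\ge\gamma/M$. It follows that
\begin{equation}\label{eq:rich}
 \sum_{Q\text{ rich}}\omega(Q)d(Q)\ge\gamma/M .
\end{equation}
In Steps 3--6 we fix a rich stem $Q$ with free set $B$, and we let $\nu$ be the uniform distribution on $A_Q$.

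\emph{Step 3: imitating one segment.} Let $j\in F$, and consider a path that segment $j$ follows on some point of $A_Q$. Suppose that it tests $q$ distinct variables of $B$. A uniform point of $Q$ follows this path with probability $2^{-q}$.

By the definition of $A_B$, we have $q\le b/10$, and the other $b-q$ variables of $B$ form an $L$-flat set. All points of $A_Q$ that follow the path have the same sum on this set, because $s_{[n]}$ is constant on $A$. So there are at most $2^{b-q}L/M$ such points. The probability of the path under $\nu$ is therefore at most
\begin{equation}\label{eq:dom}
 \frac{2^{b-q}L/M}{2^b\gamma/M}=K\,2^{-q}.
\end{equation}
The factor $M$ has cancelled.

\emph{Step 4: covering the likely variables.} Let $\lambda$ denote the tuple of the $|F|J$ paths produced in line~4, and let $R(\lambda)$ be the set of variables that they test. The distribution $\pi_Q$ of $\lambda$ is the same for all $x\in Q$ and does not depend on $E$. Let $\pi^*_Q$ be the distribution obtained when each run uses an independent sample from $\nu$ in place of a uniform point of $Q$. By~\eqref{eq:dom}, $\pi_Q(\lambda)\ge K^{-hJ}\pi^*_Q(\lambda)$ for all $\lambda$.

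Put $p_{ij}=\Pr_{x\sim\nu}[i\in Y_j(x)]$, and call the variable $i$ \emph{heavy} if $\sum_{j\in F}p_{ij}>\eps$. Under $\pi_Q^*$, a heavy variable lies outside $R(\lambda)$ with probability
\[
 \prod_{j\in F}(1-p_{ij})^J\le e^{-\eps J}\le\eps\delta/2 .
\]
Call $\lambda$ \emph{good} if at most $\eps\delta n$ heavy variables lie outside $R(\lambda)$. By Markov's inequality, the good tuples have $\pi_Q^*$-probability at least $1/2$. Thus
\begin{equation}\label{eq:good}
 \sum_{\lambda\text{ good}}\pi_Q(\lambda)\ge\tfrac12K^{-hJ}.
\end{equation}

\emph{Step 5: choosing $E$.} Fix a good $\lambda$, write $R=R(\lambda)$, and take any $x^0\in A_Q$. Let $I$ be the set of variables $i$ that are typical for $x^0$ and satisfy
\[
 \sigma_i(x^0)\cap F=\emptyset\quad\text{and}\quad|U(F\cup\sigma_i(x^0),x^0)|\le e^\eps|U_Q| .
\]
By (c) and~\eqref{eq:few}, $|I|\ge n/4-h\ell\ge n/5$, whereas $|B\cup R|\le n/20$. The set $I$ is a disjoint union of classes of variables with equal signature, and each class has at least $\delta n$ members. So some class has at least half of its members outside $B\cup R$. Let $E=E(Q,\lambda)$ be the signature of such a class.

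The set $V=U(F\cup E,x)$ is the same for all $x\in Q$, since it is determined by segments outside $F$. It contains $U_Q$ and the chosen class. With $W=V\setminus(B\cup R)$ we obtain
\[
 E\cap F=\emptyset,\qquad |U_Q|\ge(1-\eps)|V|,\qquad |W|\ge\delta n/2 .
\]
By~\eqref{eq:binom}, for this $E$ and any $x\in Q$, line~3 chooses $B$ with probability
\begin{equation}\label{eq:B}
 \binom{|V|}b^{-1}\ge(1-2\eps)^b\binom{|U_Q|}b^{-1}.
\end{equation}

\emph{Step 6: choosing $P$.} Keep $\lambda$ and $E$ fixed. For $x\in A_Q$ let $W_x=W\setminus\bigcup_{j\in F}Y_j(x)$. As $\lambda$ is good and $W\cap R=\emptyset$,
\[
 \mathbb E_{x\sim\nu}|W\setminus W_x|\le\eps|W|+\eps\delta n\le3\eps|W| .
\]
So at least half of the points $x\in A_Q$ satisfy $|W_x|\ge(1-6\eps)|W|\ge\delta n/4$. For such an $x$, line~5 gives $P\subseteq W_x$ with probability at least $(1-12\eps)^b$, by~\eqref{eq:binom}. Conditioned on this event, $P$ is a uniform $b$-subset of $W_x$. By Lemma~\ref{lem:flat}, it is then $L$-flat with probability at least $1/2$.

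In that case the algorithm succeeds. Indeed, $x\in A$ and $B$ is $L$-flat. A segment in $E$ lies outside $F$, so it reads nothing of $B\subseteq U(F,x)$. A segment in $F$ reads nothing of $W_x$, and a segment outside $F\cup E$ reads nothing of $V$. This verifies~\eqref{eq:sep}. Consequently
\begin{equation}\label{eq:P}
 \sum_{x\in A_Q}\Pr[\text{success}\mid x,F,E,B,\lambda]\ge\tfrac14(1-12\eps)^b\,|A_Q| .
\end{equation}

\emph{Step 7: summing up.} Write $p_{\rm suc}$ as a sum over the input $x$ and the outcomes $F,E,B,\lambda$ of lines 1--4. Keep only the terms in which $F$ is the set of Step~1, the subcube $Q$ through $x$ with free set $B$ is a rich stem, $x\in A_Q$, $\lambda$ is good, and $E=E(Q,\lambda)$. The algorithm picks $E$ before $B$ and $\lambda$, but each term that we keep is still one of its outcomes, and line~1 contributes the factor $4^{-r}$ to each. By~\eqref{eq:B} and~\eqref{eq:P}, and then by~\eqref{eq:good} and~\eqref{eq:rich},
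\begin{align*}
 p_{\rm suc}
 &\ge\sum_{Q\text{ rich}}\ \sum_{\lambda\text{ good}}2^{-n}\,4^{-r}\,(1-2\eps)^b\binom{|U_Q|}b^{-1}\pi_Q(\lambda)\cdot\tfrac14(1-12\eps)^b|A_Q|\\
 &\ge\frac{(1-14\eps)^b}{8\cdot4^rK^{hJ}}\sum_{Q\text{ rich}}\omega(Q)d(Q)
 \ \ge\ \frac{(1-14\eps)^b}{8\cdot4^rK^{hJ}}\cdot\frac\gamma M .
\end{align*}
Finally, $b\le101\mu$ and $\eps=10^{-4}$ give $(1-14\eps)^b\ge e^{-0.16\mu}\ge M^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}
\begin{proof}
We must show that $\mu\le k^{11}\log(nN)$. This is clear if $M<2(r+1)$. Otherwise Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
 M^{1/2}\le8\cdot4^rL^2\gamma^{-1}K^{hJ}.
\]
Here $\log L=O(k\log k)$, $\log(1/\gamma)=O(k^6\log(nN))$ and $hJ=O(k^4\log^4k)$, with absolute constants. Hence $\mu=O(k^{10}\log^4k\cdot\log(nN))$. This is at most $k^{11}\log(nN)$ for $k\ge k_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
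\begin{proof}
Constant functions are trivial. Otherwise take $a$ and $\theta$ from Proposition~\ref{prop:margin}. Complementing a variable only exchanges edges, so we may assume $a\ge0$. Let $q=\lceil(2n/\rho)^{1/k}\rceil$. Then $1\le\theta\le\|a\|_1<q^k$. Write $a_1,\dots,a_n$ and $a_0=q^k-\theta$ with $k$ digits in base $q$. We have $f(x)=1$ iff the addition $a_0+\sum_ia_ix_i$ produces a positive carry out of the last digit.

Process the digits from the least significant one. For each digit, start with the previous carry plus the digit of $a_0$. Then read $x_1,\dots,x_n$ and add the digit of $a_i$ when $x_i=1$. By induction the carry is at most $n$, and the running value is less than $(n+1)q$. Use one node for each reachable value in each of the $kn$ steps. This is an ABDD of depth $kn$. As $q\le4n\rho^{-1/k}$, its size is at most $kn(n+1)q+2\le10kn^3\rho^{-1/k}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}
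\begin{proof}
(i) Let $\beta=4\sqrt{\mu/n}$. Apply Hoeffding's inequality to the real and imaginary parts of each nontrivial character. The total failure probability is at most $4Me^{-n\beta^2/4}=4Me^{-4\mu}\le1/M$.

(ii) Write $\mathbf e(\vartheta)=\exp(2\pi\sqrt{-1}\,\vartheta)$, and let $\|\vartheta\|$ be the distance from $\vartheta$ to $\mathbb Z$. Let $\mathcal P$ consist of the first $\lceil8\mu/\beta\rceil$ odd primes, and let $p^*$ be the largest of them. Put $D=\lceil8p^*/\beta\rceil$ and $G=\lceil60D/\beta\rceil$. These numbers are polynomially bounded in $n$.

By Hoeffding's inequality, there is a list $\mathcal D$ of $O(\beta^{-2}\log n)$ elements of $[D]$ with the following property: the averages of $\mathbf e(d\vartheta)$ over $d\in\mathcal D$ and over $d\in[D]$ differ by at most $\beta/8$ whenever $\vartheta$ is a multiple of $1/G$. There are polynomially many constraints, so the method of conditional expectations~\cite{Raghavan} finds such a list in polynomial time. Both averages are $2\pi D$-Lipschitz in $\vartheta$, so they differ by at most $\beta/4$ for every real $\vartheta$. Summing the geometric series over $[D]$, we get
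\begin{equation}\label{eq:geom}
 \Big|\frac1{|\mathcal D|}\sum_{d\in\mathcal D}\mathbf e(d\vartheta)\Big|\le\frac\beta4+\frac1{2D\|\vartheta\|}\le\frac{3\beta}8
 \qquad\text{if }\|\vartheta\|\ge\frac1{2p^*}.
\end{equation}

Let $\bar p$ be the inverse of $p$ modulo $M$. Consider the list of the residues $d\bar p$ with $d\in\mathcal D$ and $p\in\mathcal P$. A nontrivial character has the form $y\mapsto\mathbf e(\xi y/M)$, where $\xi\neq0$ and $-M/2<\xi\le M/2$.

Suppose that $\|\xi\bar p/M\|<1/(2p^*)$. Then $\xi\bar p\equiv u\pmod M$ for an integer $u$ with $|pu|<M/2$. Since $pu\equiv\xi\pmod M$, this forces $pu=\xi$. At most $\mu$ primes divide $\xi$, and they form at most a fraction $\beta/8$ of $\mathcal P$. For all other primes,~\eqref{eq:geom} applies with $\vartheta=\xi\bar p/M$. So the list is $(\beta/2)$-biased.

Its length is $n_0=O(\mu\beta^{-3}\log n)$, which is at most $\beta n/2$ if $c_1$ is large. Repeat it cyclically up to length $n$. The bias of the result is at most $\beta/2+n_0/n\le\beta$.
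\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The middle inequality holds because length is at most depth. The last one is Proposition~\ref{prop:upper}.

For the first, let $k'=\max(k,k_0)$. Choose $c$ so that $k^{ck}\ge(k')^{63k'}$ and $ck^{11}\ge(k')^{11}$ for all $k\ge2$. If $1/\rho<2n$, the claimed lower bound is at most $1$. Otherwise let $\mu=\lfloor\log(1/(n\rho))\rfloor\ge1$ and $M=2^\mu$.

We have $\mu/n\le(k')^{-63k'}$. So Lemma~\ref{lem:weights}(i) gives weights $a\in\{0,\dots,M-1\}^n$ that are $(k')^{-31k'}$-biased modulo $M$. Let $f$ be the LTF of Proposition~\ref{prop:tight}. By Proposition~\ref{prop:margin}, its margin is at least $1/(nM)\ge\rho$. By Theorem~\ref{thm:core} with $k'$, every BDD for $f$ of length at most $kn$ has size at least
\[
 n^{-1}M^{1/(ck^{11})}\ge n^{-1}(2n\rho)^{-1/(ck^{11})}\ge n^{-2}\rho^{-1/(ck^{11})}.\qedhere
\]
\end{proof}

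\subsection{Proof of Theorem~\ref{thm:abdd}}
\begin{proof}
Let $k=\lfloor\kappa\rfloor$. The upper bound follows from Proposition~\ref{prop:upper}. For the lower bound, let $\mu=\lfloor\log(1/(n\rho))\rfloor=(1-o(1))\log(1/\rho)$ and $M=2^\mu$. As $\mu=o(n)$, Lemma~\ref{lem:weights}(i) gives weights of bias $o(1)$. Take $f$ and $C$ from Proposition~\ref{prop:tight}. The margin of $f$ is at least $\rho$.

Consider an ABDD for $f$ of depth at most $\kappa n$ and size $N$. Fix an integer $t\ge2$, let $n$ be large, and define the constants
\[
 \eta=1-\frac{\kappa}{k+1}>0,\qquad r=\lceil8tk\kappa/\eta\rceil,\qquad\alpha=\frac{\eta}{2(r+1)^k}.
\]
Split the layers into at most $r$ consecutive blocks, each of at most $2\kappa n/r$ layers. The signature of a variable is now the set of blocks in which it is tested. At least $\eta n$ variables are tested in at most $k$ layers.

Among these variables we choose disjoint $(9/\alpha)$-flat sets $P_1,\dots,P_t$ of size $b=\lceil100\mu\rceil$. The variables of $P_u$ will share a signature $\tau_u$ with $|\tau_u|\le k$, and these signatures will be pairwise disjoint. To choose $P_u$, discard the variables tested in the blocks of earlier signatures. There are at most $tk\cdot2\kappa n/r\le\eta n/4$ of them. Also discard the at most $tb\le\eta n/4$ variables in earlier sets. At least $\eta n/2$ variables remain, so at least $\alpha n$ of them share a signature. Lemma~\ref{lem:flat} provides $P_u$ among these.

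Fix the variables outside $\bigcup_uP_u$ so that $C$ has density at least $1/(nM)$ in the remaining subcube. The \emph{exit node} of an input from a block is the first node on its path that is a leaf or lies below the block. Classify the inputs of $C$ in the subcube by their exit nodes from the blocks in $\bigcup_u\tau_u$. There are at most $N^{tk}$ classes.

The other blocks test only fixed variables. Hence two inputs $x,x'$ of one class have the same exit node from every block. The input $(x_{P_u},x'_{\bar P_u})$ follows $x$ in the blocks of $\tau_u$ and follows $x'$ in the other blocks, so it is accepted. The same holds with $x$ and $x'$ exchanged. By tightness, each $s_{P_u}$ is constant on the class. Therefore
\[
 \frac1{nM}\le N^{tk}\Big(\frac9{\alpha M}\Big)^t,\qquad\text{and so}\qquad
 \log N\ge\Big(1-\frac1t\Big)\frac\mu k-O(\log n).
\]
Since $\mu=\omega(\log n)$ and $t$ was arbitrary, the theorem follows.
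\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}
\begin{proof}
Let $n$ be large, $k=\lfloor\eta\log n/(200\log\log n)\rfloor$ and $\beta=k^{-31k}$. Then $\beta^{-4}\le n^{0.62\eta}$, so $\mu\le\beta n$ and Lemma~\ref{lem:weights}(ii) applies. Let $a\in\{0,\dots,2^\mu-1\}^n$ be the resulting weights. To avoid computing a most frequent threshold, we make the threshold part of the input:
\[
 f^*(x,y)=\Big[\,a\cdot x-\sum_{0\le u<\mu+\lceil\log n\rceil}2^uy_u\ge0\,\Big].
\]
Some assignment to $y$ turns $f^*$ into the LTF of Proposition~\ref{prop:tight}, and fixing variables increases neither size nor length. Suppose that $f^*$ has a BDD of length at most $kn$ and size $N\le2^{\mu/\log^{11}n}$. Then Theorem~\ref{thm:core} gives
\[
 \mu\le k^{11}\log(nN)\le2\mu\,(k/\log n)^{11}<\mu,
\]
a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bch}}
\begin{proof}
Let $\Gamma$ be the additive group of $\mathbb F_{2^m}^{\,t}$, and let $g_y=(y,y^3,\dots,y^{2t-1})$. Then $\mu=tm$. The code $C_t$ is the kernel of $s_{[n]}$, so $|C_t|\ge2^n/M$. It is tight for its own indicator function: if $x'$ and $(x_P,x'_{\bar P})$ both lie in the kernel, then $s_P(x)=s_P(x')$.

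A nontrivial character of $\Gamma$ maps $g_y$ to $(-1)^{\mathrm{Tr}(\varphi(y))}$, where $\varphi$ is a polynomial of odd degree at most $2t-1$. Weil's bound~\cite[Theorem 5.38]{LN} states that for a polynomial $\varphi$ of odd degree over $\mathbb F_{2^m}$,
\[
 \Big|\sum_{y\in\mathbb F_{2^m}}(-1)^{\mathrm{Tr}(\varphi(y))}\Big|\le(\deg\varphi-1)\,2^{m/2}.
\]
So $g$ is $3n^{-\eta}$-biased for large $n$.

Take $k=\lfloor\eta\log n/(200\log\log n)\rfloor$. Then $k^{31k}\le n^{0.16\eta}$, and~\eqref{eq:assume} holds for large $n$. By Theorem~\ref{thm:core}, a BDD for $C_t$ of length at most $kn$ and size $N$ satisfies $\log(nN)\ge tm/k^{11}\ge t/\log^{10}n$.
\end{proof}

\end{document}
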